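\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{One spare agent bounds envy under individual matroid constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the division of indivisible goods among $n$ agents with additive valuations, when all goods must be allocated and each agent has her own matroid in which her bundle must be independent. Anholcer, Bartkowiak, Bosek, and Grytczuk conjectured that envy-freeness up to one good (EF1) can be achieved whenever each of the matroids splits into $n$ independent sets. This fails for every $n\geqslant 2$, and the envy may grow linearly with the number of goods.

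Our main result shows that one spare agent removes this obstruction. If each matroid splits into $n-1$ independent sets, then some allocation is envy-free up to $O(n^4)$ goods, regardless of the number of goods, and it can be found in expected polynomial time. A power of $n$ is necessary: we give a lower bound of order $\sqrt n$, and show that EF1 can fail even when each matroid splits into $O(n^{2/3})$ independent sets.

We derive the main result from a rounding theorem. A fractional allocation satisfying the matroid constraints with relative slack $\delta$ can be rounded, without discarding any good, so that any $d$ linear functions with coefficients in $[-1,1]$ change by at most $40d/\delta^2$. For a common matroid of rank $r$ and no spare agent, we bound the envy by $O((r\log r)^{2/3}(\log n)^{1/3})$ times the largest value of a good.
\end{abstract}
\maketitle

\section{Introduction}

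Indivisible goods cannot always be divided without envy. They can always be divided so that any envy disappears after one good is removed from the envied bundle \cite{Lipton,Budish}. This property is known as EF1. It is much less understood when only some bundles are admissible and all goods have to be handed out, as happens with shifts, papers to be reviewed, or links of a network.

Matroids are a standard model of such restrictions. Suppose first that all agents share one matroid and have additive valuations. Biswas and Barman \cite{BB} obtained EF1 for partition matroids, and Cookson and Shah \cite{CS} did so for laminar matroids and three agents. Building on work of Akrami, Liu, Raj, and V\'egh \cite{ALRV}, B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT} settled the case of an arbitrary matroid and identical valuations; see also Oki and Schwarcz \cite{OS}. By a transfer theorem of Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG}, this gives \emph{epistemic} EF1 for different valuations: each agent can imagine a division of the remaining goods in which her envy is at most one good.

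These arguments rely on the fact that agents can trade whole bundles. They break down when each agent has her own matroid, for instance her own groups of clashing tasks. Dror, Feldman, and Segal-Halevi \cite{DFS} studied this model, obtained positive results for special matroids and valuations, and showed that EF1 can fail for two agents with different partition matroids. The most general conjecture of \cite{ABBG} asserts that EF1 is possible as long as each of the $n$ matroids splits into $n$ independent sets.

The underlying question is whether a point in the intersection of two matroid polytopes can be rounded so that several linear functions are almost preserved. Without constraints, $d$ functions can be preserved up to $O(d)$ \cite{BG}, and this remains true for the bases of one matroid \cite{BLRT}. Multi-budget rounding methods for matchings and for two matroids \cite{CVZ,GRSZ} cut long alternating cycles and lose some elements, which here means unallocated goods. The loss cannot be avoided in general. As noted in \cite{BLRT}, a long even cycle has only two perfect matchings, and both are far from their average.

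Our contributions are as follows. Theorem \ref{thm:main} bounds the actual envy by a polynomial in $n$, for arbitrary individual matroids and additive valuations, provided that each matroid splits into $n-1$ independent sets. To our knowledge, no bound independent of the number of goods was known in this setting. It follows from Theorem \ref{thm:round}, which rounds fractional allocations with slack and loses no goods. Theorem \ref{thm:lower} shows that $n-1$ cannot be replaced by $n$, which refutes the conjecture, and that the bound must grow with $n$. Theorem \ref{thm:common} gives a sublinear bound for a common matroid without a spare agent. Whether EF1 is always possible in that last case remains open.

\section{The setting and the results}

Let $E$ be a finite set of \emph{goods} and let $[n]=\{1,\ldots,n\}$ be the set of \emph{agents}. Agent $i$ has a nonnegative additive valuation $v_i$ and a matroid $M_i$ on $E$ with rank function $r_i$. An \emph{allocation} is a partition $(X_1,\ldots,X_n)$ of the whole set $E$ in which each $X_i$ is independent in $M_i$. We identify it with the map $a\colon E\to[n]$ sending each good to its owner. The \emph{chromatic number} $\chi(M)$ of a matroid $M$ is the least number of independent sets covering its ground set.

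An allocation is \emph{envy-free up to $c$ goods}, or EF$c$, if for all $i,j$ there is a set $Y$ of at most $c$ goods such that $v_i(X_i)\geqslant v_i(X_j\setminus Y)$. As in \cite{ABBG}, agent $i$ counts the whole value of another bundle, even if it is dependent in $M_i$. For \emph{chores}, the required inequality is $v_i(X_i\setminus Y)\leqslant v_i(X_j)$. An allocation of goods is \emph{epistemic} EF$c$ if for each agent there is an allocation that gives her the same bundle and satisfies her EF$c$ conditions.

Our starting point is the following statement.

\begin{conjecture}[{\cite[Conjecture 4]{ABBG}}]\label{conj}
If $\chi(M_i)\leqslant n$ for every $i$, then there is an EF1 allocation, for goods as well as for chores.
\end{conjecture}

We will see that under this hypothesis no bound on $c$ in terms of $n$ is possible. Our main result says that such a bound holds as soon as there is one more agent than any of the matroids requires.

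\begin{theorem}\label{thm:main}
Let $1\leqslant k<n$, and suppose that $\chi(M_i)\leqslant k$ for every $i\in[n]$. Then, for any nonnegative additive valuations, there is an allocation that is EF$c$, both for goods and for chores, with
\[
c=4\left\lceil\frac{80\,n^4}{(n-k)^2}\right\rceil .
\]
Given rational values and independence oracles, it can be found in expected polynomial time.
\end{theorem}

For equal matroids, a bound in terms of $n$ is easy to obtain. One splits $E$ into $n-1$ independent sets and lets the last agent take about a $1/n$ share of each, which is a rounding problem in a single matroid. However, this only helps if the $n-1$ sets are already balanced, and for different matroids they cannot even be exchanged between agents. We therefore round all bundles simultaneously.

A \emph{fractional allocation} is a nonnegative matrix $x=(x_{ig})$ with $\sum_i x_{ig}=1$ for every $g\in E$. It has \emph{slack} $\delta$ if
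\begin{equation}\label{eq:slack}
\sum_{g\in S}x_{ig}\leqslant(1-\delta)\,r_i(S)\qquad\text{for all }i\in[n]\text{ and }S\subseteq E.
\end{equation}

\begin{theorem}\label{thm:round}
Let $x$ be a fractional allocation with slack $\delta\in(0,1)$. Let $\|\cdot\|$ be any norm on $\R^d$, and let $w_{ig}\in\R^d$ satisfy $\|w_{ig}\|\leqslant1$ for all $i$ and $g$. Then there is an allocation $a$ such that
\[
\Bigl\|\sum_{g}w_{a(g)g}-\sum_{i,g}x_{ig}w_{ig}\Bigr\|\leqslant\frac{40d}{\delta^2}.
\]
For rational data, independence oracles, and the maximum norm, it can be found in expected time polynomial in the input size and $1/\delta$.
\end{theorem}

For example, take a bipartite graph whose left degrees equal $k+1$ and whose right degrees are at most $k$, and color its edges with $d$ colors. Regard the right vertices as agents with matroids of rank at most one. Then some matching covers the left side and contains a $1/(k+1)$ share of every color, with total error at most $40d(k+1)^2$. In Section \ref{sec:round} we show that the error in Theorem \ref{thm:round} can be of order $d/\delta$.

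The next result shows that both the spare agent and a power of $n$ are needed in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
In each of the following cases there are partition matroids $M_1,\ldots,M_n$ and additive valuations with values in $\{0,1\}$ on single goods for which no allocation is EF$c$.
\begin{enumerate}
\item[(a)] $n\geqslant2$ and $c$ are arbitrary, and $\chi(M_i)=n$ for all $i$. Here the valuations are identical, $M_2=\cdots=M_n$, and even epistemic EF$c$ fails.
\item[(b)] $1\leqslant c\leqslant\sqrt n/12-2$, and $\chi(M_i)\leqslant n-1$ for all $i$.
\item[(c)] $c\geqslant 1$, $n\geqslant(c+2)^{c+2}$, and $\chi(M_i)=O\bigl(c^2n^{1-1/(c+2)}\bigr)$ for all $i$.
\end{enumerate}
\end{theorem}

Part (a) refutes Conjecture \ref{conj}. By part (c), the conjecture stays false if the bound $n$ on the chromatic numbers is divided by any constant. In the example for part (a), the envy is linear in the rank. Our last result shows that this cannot happen when the matroid is common to all agents.

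\begin{theorem}\label{thm:common}
There is an absolute constant $C$ with the following property. Let $M$ be a matroid of rank $r\geqslant2$ with $\chi(M)\leqslant n$. Let $v_1,\ldots,v_d$, where $d\geqslant2$, be additive valuations giving every good a value in $[0,1]$. Then $E$ has a partition into independent sets $X_1,\ldots,X_n$ such that, for all $i$ and $j$,
\[
\Bigl|v_i(X_j)-\frac{v_i(E)}n\Bigr|\leqslant C\,(r\log r)^{2/3}(\log d)^{1/3}.
\]
\end{theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:round}}\label{sec:round}

We use two theorems of Edmonds; see \cite[Chapters 40 and 41]{Schrijver}. First, a nonnegative vector satisfying the rank inequalities of a matroid is a convex combination of independent sets. Second, by the matroid intersection polytope theorem, every fractional allocation satisfying \eqref{eq:slack} with $\delta=0$ is a convex combination of allocations. Here sets and allocations are identified with their characteristic vectors.

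The plan is as follows. We choose an allocation that minimizes a quadratic potential and try to improve it along a random walk. A good moves to an agent chosen according to $x$ and may push out one of her goods, which then moves on in the same way. The slack makes these walks short on average. Since none of them improves the potential, the error turns out to be a combination of the vectors $w_{ig}$ with small coefficients. Averaging over paths in an exchange graph is a familiar idea, used for instance in \cite{CVZ,LSV}. Here every walk ends in a free place, so nothing has to be cut or discarded.

We first decide which good is pushed out. Let $e_g$ be the unit vector of a good $g$. Let $*$ be an additional symbol meaning ``no good'', with $e_*=0$. For an independent set $X$, a pair $(g,h)\in E\times(X\cup\{*\})$ is \emph{admissible} if $\mathbf 1_X+e_g-e_h$ is the characteristic vector of an independent set. For $g\in X$ this forces $h=g$.

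\begin{lemma}\label{lem:displace}
Let $X$ be independent in $M_i$. There are numbers $p_i(g,h)\geqslant0$, positive only on admissible pairs, such that
\[
\sum_{h\in X\cup\{*\}}p_i(g,h)=x_{ig}\quad(g\in E),\qquad
\sum_{g\in E}p_i(g,h)\leqslant1-\delta\quad(h\in X).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:slack}, there is a random independent set $I$ containing each $g$ with probability $x_{ig}/(1-\delta)$. We define a map $\pi_I\colon I\to X\cup\{*\}$. Put $\pi_I(g)=g$ if $g\in X$, and $\pi_I(g)=*$ if $g$ is not spanned by $X$.

For each remaining $g\in I$, let $N_g$ be the set of elements of $X\setminus I$ on the unique circuit in $X\cup\{g\}$. If $J$ is a set of such goods, then the independent set $J\cup(I\cap X)$ is spanned by $\bigcup_{g\in J}N_g$ together with $I\cap X$. Hence $|\bigcup_{g\in J}N_g|\geqslant|J|$. By Hall's theorem, we can choose distinct elements $\pi_I(g)\in N_g$.

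All pairs $(g,\pi_I(g))$ are admissible, and each element of $X$ is the image of at most one good. It remains to put $p_i(g,h)=(1-\delta)\Pr[g\in I\text{ and }\pi_I(g)=h]$.
\end{proof}

We now define the potential. Let $\Omega=\{(i,g):x_{ig}>0\}$. For the rest of the proof of Theorem \ref{thm:round}, sums over pairs $(i,g)$ run over $\Omega$, and allocations use only pairs from $\Omega$. Such allocations exist by the theorem of Edmonds. Put
\[
z_{ig}=w_{ig}-\sum_jx_{jg}w_{jg},\qquad\text{so that}\qquad\sum_ix_{ig}z_{ig}=0.
\]
Let $V$ be the span of the vectors $z_{ig}$ with $(i,g)\in\Omega$, and let $D=\dim V\leqslant d$. If $D=0$, every allocation has zero error, so assume that $D\geqslant1$. The operator $\Gamma=\sum x_{ig}z_{ig}z_{ig}^{\top}$ is positive definite on $V$. We equip $V$ with the inner product $\langle u,u'\rangle=u^\top\Gamma^{-1}u'$ and write $|u|^2=\langle u,u\rangle$. This is the usual isotropic normalization, and it gives
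\begin{equation}\label{eq:iso}
\sum_{i,g}x_{ig}|z_{ig}|^2=D,\qquad
u=\sum_{i,g}x_{ig}\langle u,z_{ig}\rangle z_{ig}\quad(u\in V).
\end{equation}
For an allocation $a$, define
\[
y(a)=\sum_gz_{a(g)g},\qquad
\Lambda(a)=\sum_g|z_{a(g)g}|^2,\qquad
\Phi(a)=|y(a)|^2+\frac{10}{\delta}\Lambda(a).
\]
The error to be bounded in Theorem \ref{thm:round} is $\|y(a)\|$.

Fix an arbitrary allocation $a=(X_1,\ldots,X_n)$, and write $y=y(a)$ and $\Lambda=\Lambda(a)$. The \emph{size} and the \emph{cost} of a pair $(i,g)\in\Omega$ are
\[
\mu_{ig}=|z_{ig}-z_{a(g)g}|,\qquad
\gamma_{ig}=2\langle y,z_{ig}-z_{a(g)g}\rangle+\frac{10}{\delta}\bigl(|z_{ig}|^2-|z_{a(g)g}|^2\bigr).
\]
Both vanish on the pairs used by $a$. From $\sum_ix_{ig}z_{ig}=0$ and \eqref{eq:iso} we get
\begin{equation}\label{eq:sums}
\sum_{i,g}x_{ig}\mu_{ig}^2=D+\Lambda,\qquad
\sum_{i,g}x_{ig}\gamma_{ig}=-2|y|^2+\frac{10}{\delta}(D-\Lambda).
\end{equation}

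A \emph{walk} is a sequence $W$ of pairs $(i_1,g_1),\ldots,(i_t,g_t)$ from $\Omega$ such that $(g_s,g_{s+1})$ is admissible for $X_{i_s}$ in $M_{i_s}$ for every $s$, where $g_{t+1}=*$. Repetitions are allowed. Let $\mu(W)$ and $\gamma(W)$ be the total size and the total cost of its pairs, counted with multiplicity.

A walk may visit an agent many times, and then its exchanges need not be possible simultaneously. The next lemma deals with this difficulty.

\begin{lemma}\label{lem:walk}
For every walk $W$ with $t$ steps there is an allocation $b$ such that
\[
\Phi(b)-\Phi(a)\leqslant\frac{\gamma(W)+\mu(W)^2}{t+1}.
\]
\end{lemma}

\begin{proof}
Let $e_{ig}$ be the unit vector of the pair $(i,g)$, with $e_{i*}=0$. Since $a(g_{s+1})=i_s$ for $s<t$, we have
\[
f:=\sum_{s=1}^t\bigl(e_{i_sg_s}-e_{a(g_s)g_s}\bigr)
=-e_{a(g_1)g_1}+\sum_{s=1}^t\bigl(e_{i_sg_s}-e_{i_sg_{s+1}}\bigr).
\]
Adding any one of the $t+1$ terms on the right to $\mathbf 1_a$ leaves every agent with an independent set. Hence their average $x'=\mathbf 1_a+f/(t+1)$ is nonnegative and satisfies all rank inequalities. The first expression for $f$ shows that $\sum_ix'_{ig}=1$ for every $g$. So $x'$ is the mean of a random allocation $b$.

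Put $\mu(b)=\sum_g\mu_{b(g)g}$ and $\gamma(b)=\sum_g\gamma_{b(g)g}$. By linearity, their expectations are $\mu(W)/(t+1)$ and $\gamma(W)/(t+1)$. Every pair used by $b$ belongs to $a$ or to $W$, so $\mu(b)\leqslant\mu(W)$. Therefore
\[
\Phi(b)-\Phi(a)=\gamma(b)+|y(b)-y|^2\leqslant\gamma(b)+\mu(b)^2\leqslant\gamma(b)+\mu(W)\mu(b).
\]
Taking expectations completes the proof.
\end{proof}

Define the \emph{gain} of a walk by $\eta(W)=\max\{0,-\gamma(W)-\mu(W)^2\}$. Considering the two possible signs of $\gamma(W)$, we see that
\begin{equation}\label{eq:abs}
|\gamma(W)|\leqslant\gamma(W)+2\mu(W)^2+2\eta(W).
\end{equation}

Apply Lemma \ref{lem:displace} to every bundle $X_i$. The \emph{random walk} $W_g$ starts at the good $g$. It chooses an agent $i$ and an element $h\in X_i\cup\{*\}$ with probability $p_i(g,h)$, and records the pair $(i,g)$. It stops if $h=*$, and otherwise continues from $h$ in the same way.

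The transition matrix $P(g,h)=p_{a(h)}(g,h)$, where $g,h\in E$, has row sums at most $1$ and column sums at most $1-\delta$. In particular,
\begin{equation}\label{eq:tail}
\sum_g\Pr[W_g\text{ has more than }t\text{ steps}]\leqslant|E|(1-\delta)^t.
\end{equation}
Thus the walk ends almost surely, and all expectations below are finite.

\begin{lemma}\label{lem:key}
Let $H=\sum_g\Ex\,\eta(W_g)$. Then
\[
\|y\|\leqslant\frac{40D}{\delta^2}+\frac{4H-10D}{\delta}.
\]
\end{lemma}

\begin{proof}
Put $\sigma(h)=1-\sum_gP(g,h)$, so that $\delta\leqslant\sigma(h)\leqslant1$. For every function $F\colon E\to\R$,
\begin{equation}\label{eq:sigma}
\sum_g\sigma(g)F(g)=\sum_g(F-PF)(g).
\end{equation}
For $F(g)=\Ex\,\gamma(W_g)$, conditioning on the first step gives $(F-PF)(g)=\sum_ix_{ig}\gamma_{ig}$. So, by \eqref{eq:sums},
\begin{equation}\label{eq:first}
\sum_g\sigma(g)\,\Ex\,\gamma(W_g)\leqslant\frac{10}{\delta}(D-\Lambda).
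\end{equation}

Next we estimate the sizes. Let $\varphi(g)=\Ex\,\mu(W_g)$ and $\bar\mu(g)=\sum_ix_{ig}\mu_{ig}$. Then $\varphi=\bar\mu+P\varphi$. The Cauchy--Schwarz inequality, together with the bounds on the row and column sums, gives
\[
\|P\varphi\|_2\leqslant\sqrt{1-\delta}\,\|\varphi\|_2\leqslant(1-\delta/2)\|\varphi\|_2,
\qquad\|\bar\mu\|_2\leqslant\sqrt{D+\Lambda}.
\]
Hence $\|\varphi\|_2\leqslant(2/\delta)\sqrt{D+\Lambda}$. Put $\varphi(*)=0$ and apply \eqref{eq:sigma} to $F(g)=\Ex\,\mu(W_g)^2$. Using the Cauchy--Schwarz inequality again, we obtain
\begin{equation}\label{eq:second}
\begin{aligned}
\sum_g\sigma(g)\,\Ex\,\mu(W_g)^2
&=\sum_{i,g,h}p_i(g,h)\bigl(\mu_{ig}^2+2\mu_{ig}\varphi(h)\bigr)\\
&\leqslant D+\Lambda+2\sqrt{D+\Lambda}\,\|\varphi\|_2
\leqslant\frac5\delta(D+\Lambda).
\end{aligned}
\end{equation}
Now combine \eqref{eq:abs}, \eqref{eq:first}, and \eqref{eq:second}. The terms with $\Lambda$ cancel, and $\delta\leqslant\sigma\leqslant1$ yields
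\[
\sum_g\Ex\,|\gamma(W_g)|\leqslant\frac{20D}{\delta^2}+\frac{2H}{\delta}.
\]
The cost of the first step of a walk is the cost of the walk minus the cost of its remainder. Consequently,
\begin{equation}\label{eq:steps}
\sum_{i,g}x_{ig}|\gamma_{ig}|
\leqslant\sum_g\Ex\,|\gamma(W_g)|+\sum_{g,h}P(g,h)\,\Ex\,|\gamma(W_h)|
\leqslant(2-\delta)\Bigl(\frac{20D}{\delta^2}+\frac{2H}{\delta}\Bigr).
\end{equation}

It remains to return to the original norm. Put $\theta_{ig}=\langle y,z_{ig}\rangle$ and $\beta_{ig}=\gamma_{ig}-(10/\delta)|z_{ig}|^2$. For fixed $g$, the difference $\beta_{ig}-2\theta_{ig}$ does not depend on $i$, and $\sum_ix_{ig}\theta_{ig}=0$. Thus $2\theta_{ig}=\beta_{ig}-\sum_jx_{jg}\beta_{jg}$, which implies $\sum_ix_{ig}|\theta_{ig}|\leqslant\sum_ix_{ig}|\beta_{ig}|$. By \eqref{eq:iso},
\[
y=\sum_{i,g}x_{ig}\theta_{ig}z_{ig}=\sum_{i,g}x_{ig}\theta_{ig}w_{ig}.
\]
It follows that
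\[
\|y\|\leqslant\sum_{i,g}x_{ig}|\theta_{ig}|\leqslant\sum_{i,g}x_{ig}|\gamma_{ig}|+\frac{10D}{\delta},
\]
and \eqref{eq:steps} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Choose $a$ minimizing $\Phi$. By Lemma \ref{lem:walk}, every walk has gain zero. Hence $H=0$, and Lemma \ref{lem:key} gives $\|y(a)\|\leqslant40d/\delta^2$. The algorithmic statement is proved below.
\end{proof}

\noindent\textbf{Algorithmic reading of Theorem \ref{thm:round}.}
Start with an allocation minimizing $\Lambda$, found by weighted matroid intersection. Since $x$ is a convex combination of allocations, this one has $\Lambda\leqslant D$, and hence $\Phi\leqslant\Phi_0:=(|E|+10/\delta)d$. While $\|y(a)\|>40d/\delta^2$, repeat the following steps.
\begin{enumerate}
\item Compute the numbers $p_i(g,h)$ by linear programming, and sample a walk $W$ starting at a uniformly random good.
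\item Write the point $x'$ from Lemma \ref{lem:walk} as a convex combination of polynomially many allocations. This takes polynomial time by \cite[Section 6.5]{GLS}.
\item Among these allocations and $a$, keep one with the least value of $\Phi$.
\end{enumerate}
If $W$ has $t$ steps, then $\Phi$ drops by at least $\eta(W)/(t+1)$. As long as the loop runs, Lemma \ref{lem:key} gives $H>2$, so $\Ex\,\eta(W)>2/|E|$.

We always have $|y|^2\leqslant\Phi_0$ and $|z_{ig}|^2\leqslant d/x_{ig}$. Hence all costs are bounded in absolute value by a number $G\geqslant 2$ whose logarithm is polynomial in the input size, and $\eta(W)\leqslant tG$. By \eqref{eq:tail}, there is $L=O(\delta^{-1}\log(G|E|/\delta))$ such that walks with more than $L$ steps contribute at most $1/|E|$ to $\Ex\,\eta(W)$. So each iteration lowers $\Phi$ by at least $1/(|E|(L+1))$ in expectation. As $\Phi\geqslant0$, the expected number of iterations is at most $\Phi_0|E|(L+1)$. Each of them takes expected polynomial time.

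\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\chi(M_i)\leqslant k$, we have $|S|\leqslant k\,r_i(S)$ for every $S\subseteq E$. Thus the fractional allocation $x_{ig}=1/n$ has slack $\delta=(n-k)/n$. Put $K=\lceil80n^2/\delta^2\rceil$, so that $c=4K$.

We treat large and small goods separately, as in \cite{MS}. Let $T_i$ consist of the $3Kn$ goods most valuable to agent $i$, or of all goods if there are fewer. Let $\tau_i$ be her largest value for a good outside $T_i$, or $0$ if there is none. Put $u_i(g)=v_i(g)/\tau_i$ if $g\notin T_i$ and $\tau_i>0$, and $u_i(g)=0$ otherwise. Apply Theorem \ref{thm:round}, with the maximum norm, to the $2n^2$ quantities $|X_j\cap T_i|$ and $u_i(X_j)$. We get an allocation in which, for all $i$ and $j$,
\[
\bigl|\,|X_j\cap T_i|-|T_i|/n\,\bigr|\leqslant K,\qquad|u_i(X_j)-u_i(E)/n|\leqslant K.
\]
In particular, each bundle contains at most $4K$ goods of $T_i$.

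We claim that $v_i(X_l\setminus T_i)\leqslant v_i(X_j)$ for all $i,j,l$. This is clear if $T_i=E$. Otherwise $X_j$ contains at least $2K$ goods of $T_i$, each worth at least $\tau_i$, and so
\[
v_i(X_l\setminus T_i)\leqslant v_i(X_j\setminus T_i)+2K\tau_i\leqslant v_i(X_j).
\]
Taking $j=i$ gives EF$c$ for goods, and taking $l=i$ gives EF$c$ for chores.
\end{proof}

\noindent\textbf{EXAMPLE (an error of order $d/\delta$).}
Let $L$ be a positive even integer. Take agents $0,\ldots,L$ and goods $g_1,\ldots,g_L$. Each agent can hold one good, and $g_t$ can go only to agent $t-1$ or agent $t$. There are $L+1$ allocations, one for each choice of the agent who receives nothing. Their average $x$ has slack $\delta=1/(L+1)$.

Let $w_{t,g_t}=(1,0)$ for $t\leqslant L/2$,  let $w_{t,g_t}=(0,1)$ for $t>L/2$, and let all other vectors be zero. The fractional sum is $(\alpha,L/2-\alpha)$, where $\alpha=\sum_{t\leqslant L/2}t/(L+1)\geqslant L/8$. In every allocation, the first coordinate of the sum is $0$ or the second is $L/2$. So for even $d$, taking $d/2$ disjoint copies in separate coordinates forces an error of at least $dL/16$ in the $\ell_1$-norm.

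\section{Proof of Theorem \ref{thm:lower}}

The first construction extends to $n$ agents the even cycle mentioned in the introduction; compare \cite{BLRT,DFS}. The second uses a Hadamard matrix with repeated columns, a device from discrepancy theory; see \cite{MM}.

\begin{proof}[Proof of part \textup{(a)}]
Take $r\geqslant2$ with $r>c(n-1)$. For each $t\in\mathbb Z_r$, let there be one good $s_t$ of value $1$ and a set $O_t$ of $n-1$ goods of value $0$. Agent $1$ may take at most one good from each class $O_t\cup\{s_{t+1}\}$. Every other agent may take at most one good from each class $O_t\cup\{s_t\}$. All these matroids have rank $r$ and chromatic number $n$.

There are $nr$ goods, so in any allocation each agent takes exactly one good from each of her classes. The agents $2,\ldots,n$ therefore leave exactly one good of $O_t\cup\{s_t\}$ to agent $1$. It follows that
\[
s_t\in X_1\iff X_1\cap O_t=\emptyset\iff s_{t+1}\in X_1.
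\]
Thus agent $1$ receives all the valuable goods or none of them. In both cases some agent gets value $0$. However the other goods are divided, one of the other bundles has value at least $r/(n-1)>c$. Hence the allocation is not even epistemic EF$c$. The same two bundles violate EF$c$ for chores.
\end{proof}

\begin{proof}[Proof of part \textup{(b)}]
Let $q$ be a power of two with $n/4<q\leqslant n/2$, and let $Q$ be a Hadamard matrix of order $q$. Take $q$ types of goods, with $\lfloor n/2\rfloor$ goods of each type. For each row of $Q$ and each sign, let $T$ be the set of goods whose type has this sign in this row. Introduce an agent who values exactly the goods of $T$, and whose only restriction is that she takes at most $\lceil|T|/(n-1)\rceil$ of them. The remaining $n-2q$ agents have no restrictions and value nothing. All chromatic numbers are at most $n-1$.

Let $X$ be a largest bundle of an allocation. Let $u_t$ be the number of goods of type $t$ in $X$, minus $\lfloor n/2\rfloor/n$. Then $\sum_tu_t\geqslant0$, and $|u_t|\geqslant1/3$ for every $t$. Since $\|Qu\|_2^2=q\|u\|_2^2$, some coordinate of $Qu$ has absolute value at least $\sqrt q/3$. For the set $T$ given by this row and the sign of this coordinate, we obtain
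\[
|X\cap T|\geqslant\frac{|T|}n+\frac{\sqrt q}6>\frac{|T|}n+\frac{\sqrt n}{12}.
\]
As $|T|\leqslant n^2/4$, the corresponding agent has value at most $|T|/(n-1)+1\leqslant|T|/n+2$. Her envy exceeds $c$.
\end{proof}

\begin{proof}[Proof of part \textup{(c)}]
Put $s=c+2$ and $q=\lfloor n^{1/s}\rfloor\geqslant s$. Split $(s-1)n+1$ goods into $q$ groups whose sizes differ by at most one. For each union $T$ of $s$ groups, introduce an agent who values exactly the goods of $T$, and whose only restriction is that she takes at most one of them. This uses $\binom qs\leqslant n$ agents. The others have no restrictions and value nothing. All chromatic numbers are $O(s^2n/q)$.

In any allocation some bundle contains $s$ goods, and they lie in one of the sets $T$. The corresponding agent values this bundle at $c+2$ or more, while her own is worth at most $1$ to her.
\end{proof}

\section{Proof of Theorem \ref{thm:common}}

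Without slack there are no free places at which a walk could end. For a common matroid we can use short cycles instead.

Let $X$ and $Y$ be disjoint bases of a matroid of rank $r\geqslant2$. Nonempty sets $X'\subseteq X$ and $Y'\subseteq Y$ are \emph{exchangeable} if swapping them turns $X$ and $Y$ into two bases again. The \emph{exchange digraph} on $X\cup Y$ has an arc from $g$ to $h$ if they lie in different bases and $h$ can replace $g$ in its basis. We need three known facts.
\begin{itemize}
\item The union of two exchangeable sets contains a directed cycle, and the two sides of a chordless directed cycle are exchangeable. Both statements follow from \cite[Corollary 39.12a and Theorem 39.13]{Schrijver}.
\item Every subset of $X\cup Y$ with more than $r$ elements contains a pair of exchangeable sets. This is a theorem of Greene \cite{Greene}.
\item In a digraph on $N\geqslant2$ vertices with no directed cycle shorter than $\ell$, all directed cycles can be met by $O(N(\log N)^2/\ell)$ vertices. This is a weak form of a theorem of Seymour \cite{Seymour}.
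\end{itemize}

\begin{lemma}\label{lem:cycle}
Let $\omega\colon X\cup Y\to[-B,B]$, and suppose that $\Delta=\omega(X)-\omega(Y)>0$. Then there are exchangeable sets $X'$ and $Y'$, of common size $t$, such that
\[
t=O\Bigl(\frac{Br(\log r)^2}{\Delta}\Bigr),\qquad\omega(X')-\omega(Y')\geqslant\frac{t\Delta}{2r}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\Delta/(2r)\leqslant B$. For real $\lambda$, let
\[
S_\lambda=\{g\in X:\omega(g)\geqslant\lambda+\varepsilon\}\cup\{g\in Y:\omega(g)<\lambda\}.
\]
The function $|S_\lambda|-r$ vanishes outside $[-2B,B]$, and its integral is $\Delta-r\varepsilon=\Delta/2$. Hence $|S_\lambda|\geqslant r+\Delta/(6B)$ for some $\lambda$.

By the first two facts, at least $\Delta/(6B)$ vertices are needed to meet all directed cycles inside $S_\lambda$. By the third, a shortest such cycle has length $O(Br(\log r)^2/\Delta)$. It is chordless, so its two sides $X'$ and $Y'$ are exchangeable. The definition of $S_\lambda$ gives $\omega(X')-\omega(Y')\geqslant t\varepsilon$.
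\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
Add $nr-|E|$ worthless goods as coloops, and truncate the matroid to rank $r$. We may then assume that $E$ is a union of $n$ disjoint bases.

Put $p=\max\{2,\log_2d\}$, so that $\|u\|_\infty\leqslant\|u\|_p\leqslant2\|u\|_\infty$ on $\R^d$. Let $F(u)=\|u\|_p^2/2$. Its gradient satisfies $\nabla F(u)\cdot u=\|u\|_p^2$ and $|\nabla F(u)\cdot z|\leqslant\|u\|_p\|z\|_p$. We also use the standard smoothness inequality (see \cite{DGVW})
\begin{equation}\label{eq:smooth}
F(u+z)\leqslant F(u)+\nabla F(u)\cdot z+\frac{p-1}2\|z\|_p^2.
\end{equation}

Write $v=(v_1,\ldots,v_d)$ and $y_j=v(X_j)-v(E)/n$. Choose a partition into bases minimizing $\sum_jF(y_j)$. Let $R=\max_j\|y_j\|_p$, and assume that $R=\|y_1\|_p>0$. Since $\sum_jy_j=0$, we may also assume that $\nabla F(y_1)\cdot y_2\leqslant0$. Put $\rho=\|y_2\|_p$ and
\[
\omega(g)=\bigl(\nabla F(y_1)-\nabla F(y_2)\bigr)\cdot v(g).
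\]
Then $|\omega(g)|\leqslant4R$, and
\[
\omega(X_1)-\omega(X_2)\geqslant R^2+\rho^2-R\rho\geqslant\tfrac34R^2.
\]
Lemma \ref{lem:cycle} gives exchangeable sets $X'\subseteq X_1$ and $Y'\subseteq X_2$ of size $t=O(r(\log r)^2/R)$, with $\omega(X')-\omega(Y')\geqslant3tR^2/(8r)$.

The vector $z=v(X')-v(Y')$ satisfies $\|z\|_p\leqslant2t$, and the exchange replaces $y_1,y_2$ by $y_1-z,y_2+z$. By minimality and \eqref{eq:smooth},
\[
0\leqslant-\frac{3tR^2}{8r}+4pt^2.
\]
Thus $R^2=O(prt)$, which gives $R^3=O(pr^2(\log r)^2)$.
\end{proof}

\section{Final remarks}

Theorems \ref{thm:main} and \ref{thm:lower} determine for which $k$ the condition $\chi(M_i)\leqslant k$ bounds the envy independently of the number of goods: this happens exactly when $k<n$. They do not determine the best bound.

\begin{problem}
Let $c(n)$ be the least $c$ such that an EF$c$ allocation exists for all additive valuations whenever $\chi(M_i)\leqslant n-1$ for all $i$. We know that $c(n)=\Omega(\sqrt n)$ and $c(n)=O(n^4)$. What is its order of growth?
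\end{problem}

A related question is whether $\delta^{-2}$ can be replaced by $\delta^{-1}$ in Theorem \ref{thm:round}.

The lower bounds in parts (b) and (c) of Theorem \ref{thm:lower} come from the way the other agents divide their goods, so they say nothing about epistemic fairness. There is some evidence that it behaves better. Scale each valuation so that no good is worth more than $1$, and apply Theorem \ref{thm:round} with the $\ell_1$-norm to the $n$ quantities $v_i(X_i)$. Under the assumptions of Theorem \ref{thm:main}, this gives an allocation in which $|v_i(X_i)-v_i(E)/n|$ is at most $40n^2/(n-k)^2$ on average over the agents. For $k\leqslant n/2$ this is an absolute constant.

\begin{problem}
Suppose that $\chi(M_i)\leqslant n-1$ for all $i$. Is there an epistemic EF1 allocation for all additive valuations?
\end{problem}

Finally, it is asked in \cite[Problem 3]{ABBG} whether Conjecture \ref{conj} follows from its special case of a common matroid. By Theorem \ref{thm:lower}, such a derivation would refute the special case as well. Theorem \ref{thm:common} shows that the two settings behave differently, but our bound still depends on the rank. The following question is a weighted form of \cite[Conjecture 1.5]{ALRV}.

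\begin{problem}
Can the bound in Theorem \ref{thm:common} be replaced by a function of $d$ alone?
\end{problem}

\begin{thebibliography}{99}

\bibitem{ALRV} H. Akrami, S. Liu, R. Raj, and L. A. V\'egh. Matroids are equitable. arXiv:2507.12100.

\bibitem{ABBG} M. Anholcer, M. Bartkowiak, B. Bosek, and J. Grytczuk. Epistemic fair division of independence structures. arXiv preprint, June 2026.

\bibitem{BG} I. B\'ar\'any and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.}, 41:1--9, 1981.

\bibitem{BLRT} K. B\'erczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983.

\bibitem{BB} A. Biswas and S. Barman. Fair division under cardinality constraints. In \emph{Proc. IJCAI}, 2018.

\bibitem{Budish} E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{J. Polit. Econ.}, 119:1061--1103, 2011.

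\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In \emph{Proc. SODA}, 2011.

\bibitem{CS} B. Cookson and N. Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121.

\bibitem{DFS} A. Dror, M. Feldman, and E. Segal-Halevi. On fair division under heterogeneous matroid constraints. \emph{J. Artificial Intelligence Res.}, 76:567--611, 2023.

\bibitem{DGVW} L. D\"umbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly}, 117:138--160, 2010.

\bibitem{GRSZ} F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. \emph{Math. Program.}, 146:525--554, 2014.

\bibitem{Greene} C. Greene. Another exchange property for bases. \emph{Proc. Amer. Math. Soc.}, 46:155--156, 1974.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

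\bibitem{LSV} J. Lee, M. Sviridenko, and J. Vondr\'ak. Submodular maximization over multiple matroids via generalized exchange properties. \emph{Math. Oper. Res.}, 35:795--806, 2010.

\bibitem{Lipton} R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{Proc. EC}, 2004.

\bibitem{MM} P. Manurangsi and R. Meka. Tight lower bound for multicolor discrepancy. arXiv preprint, 2025.

\bibitem{MS} P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. \emph{Theoret. Comput. Sci.}, 930:179--195, 2022.

\bibitem{OS} T. Oki and T. Schwarcz. Generalizing the multiple exchange property for matroid bases. arXiv:2511.16021.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Seymour} P. D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 15:281--288, 1995.

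\end{thebibliography}
\end{document}
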